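\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Exact Strength of the Margin Explanation of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin theory bounds the generalization error of a voting classifier by its training margins. For a finite base class $\cH$, the bound of Gao and Zhou (2013) was sharpened by Larsen and Schalburg (2025). Their result is optimal up to a constant factor if one knows only the fraction $\tau$ of the $m$ training margins below a single level $\theta$. This paper goes beyond it in two ways. First, we find the constant. With $\mu=\ln|\cH|/(\theta^2m)$, the worst possible error is $KL^{-1}\big(\tau;(2+o(1))\mu\ln\frac1{\tau+\mu}\big)$ as $\tau$, $\mu$, $\theta$ and $\ln m/\ln|\cH|$ tend to zero. Second, we prove a bound in terms of all the sorted margins. It implies the bound of Larsen and Schalburg and can be smaller by a power of $m$. For $|\cH|\ge m^8$, it gives the worst-case generalization gap up to a universal constant, with no logarithmic loss, for every individual list of margins in $[-1/16,1/16]$ with training error at most $1/2$. The matching lower bound reproduces the prescribed list exactly.
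\end{abstract}

\noindent\textit{Keywords:} boosting, voting classifiers, margin distribution, sharp constants, chaining

\section{Introduction}

\texttt{AdaBoost} (Freund and Schapire, 1997) outputs a weighted vote of base classifiers, and its test error often continues to fall after the training sample has been fitted. Schapire et al.\ (1998) explained this by a bound that involves the training margins but not the number of voters.

Breiman (1999) challenged the explanation. He proved a sharper bound in terms of the minimum margin, yet found that maximizing this margin did not help. Reyzin and Schapire (2006) argued that the rest of the margin distribution matters more. Wang et al.\ (2011) and Gao and Zhou (2013) supported this view with bounds sharper than Breiman's. Gr{\o}nlund et al.\ (2019, 2020) then proved nearly matching lower bounds, and Larsen and Schalburg (2025) removed the remaining logarithmic gap.

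These results leave two questions. They do not identify the constant in the bound. They also use one point of the margin distribution at a time, and their lower bounds concern specially chosen distributions, so they do not say how large the error can be for the margins actually observed.

In this paper, we first prove a $k$th margin bound with leading constant $2$ and show that this constant cannot be lowered. We then define an explicit function $R$ of the sorted margins and prove that the generalization gap is $O(R/m)$. Finally, we show for each prescribed list of margins that a gap of $\Omega(R/m)$ occurs.

Sections~\ref{sec:not} and~\ref{sec:back} give notation and background. Section~\ref{sec:kth} treats the $k$th margin, and Section~\ref{sec:main} treats the whole distribution. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} concludes.

\section{Notations}\label{sec:not}

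Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $S$ consist of $m$ independent examples from $D$. We write $\Pr_D$ and $\Pr_S$ for the true and the empirical probability, and $[m]=\{1,\dots,m\}$.

The base class $\cH$ is a finite set of functions $\mathcal X\to\{-1,+1\}$. Throughout, $L$ is any number with
\[
L\ge\ln\max\{2,|\cH|\},
\]
and the reader may take $L=\ln|\cH|$. The convex hull of $\cH$ is $\cC(\cH)$, and $\cC_N(\cH)$ is the set of averages of $N$ elements of $\cH$. The coefficients of $f\in\cC(\cH)$ form a distribution $\cQ(f)$ on $\cH$. To \emph{sample} $g\in\cC_N(\cH)$ from $f$ means to average $N$ independent draws from $\cQ(f)$.

The margin of $f$ at $z=(x,y)$ is $u_f(z)=yf(x)$, and a zero margin counts as an error. The \emph{margin list} of $f$ is the sorted vector $\gamma=(\gamma_1\le\dots\le\gamma_m)$ of its training margins, so $\gamma_k$ is the $k$th margin.

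We write $KL$ for relative entropy and identify $q\in[0,1]$ with a Bernoulli distribution. For $q<1$, $KL^{-1}(q;s)$ is the $p\ge q$ with $KL(q\|p)=s$. The letters $C,c$ denote positive universal constants, which may change from line to line.

\section{Background}\label{sec:back}

The following result contains the bounds of Schapire et al.\ (1998) and Breiman (1999), up to constants.

\begin{theorem}[Gao and Zhou, 2013]\label{thm:gz}
Let $m\ge5$. With probability at least $1-\delta$, all $f\in\cC(\cH)$ and $\theta\in(0,1]$ satisfy
\[
\Pr_D[yf(x)<0]\le\frac2m+\tau+\frac{7M+3\sqrt{3M}}{3m}+\sqrt{\frac{3M\tau}m},
\]
where $\tau=\Pr_S[yf(x)<\theta]$ and $M=8\theta^{-2}\ln m\ln(2|\cH|)+\ln(2|\cH|/\delta)$.
\end{theorem}

The strongest published refinement that we know replaces $\ln m$ by smaller logarithms.

\begin{theorem}[Larsen and Schalburg, 2025]\label{thm:ls}
Let $m\ge C$. With probability at least $1-\delta$, all $f\in\cC(\cH)$ and all $\theta\in(0,1]$ with $\mu=\ln|\cH|/(\theta^2m)<1/e$ satisfy
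\[
\Pr_D[yf(x)\le0]\le\tau+C\left(\sqrt{\tau\Big(\mu\ln\frac e\tau+\frac{\ln(e/\delta)}m\Big)}+\mu\ln\frac1\mu+\frac{\ln(e/\delta)}m\right),
\]
where $\tau=\Pr_S[yf(x)\le\theta]$.
\end{theorem}

As a function of $(\theta,\tau)$, this matches the lower bound of Gr{\o}nlund et al.\ (2020) up to an unspecified constant. For base classes of finite VC-dimension, see H{\o}gsgaard and Larsen (2025) and, for $\tau=0$, H{\o}gsgaard (2026).

Other features of the margin distribution have also been used. Examples are Lipschitz margin losses (Koltchinskii and Panchenko, 2002), the data-dependent complexity of Garg and Roth (2003), and the average margin together with a variance statistic (Gao and Zhou, 2013). These bounds do not come with lower bounds for a prescribed margin list.

\section{The $k$th Margin Bounds}\label{sec:kth}

Margin bounds in relative entropy form appear in Langford et al.\ (2001), Wang et al.\ (2011) and Gao and Zhou (2013). In the $k$th margin bound of the last paper, the leading part of the second argument of $KL^{-1}$ is $\frac{8\ln(2|\cH|)}{\theta^2m}\ln\frac{2m^2}{\ln|\cH|}$. The next two theorems determine the best possible value of this argument. They are proved in Sections~\ref{pf:kup} and~\ref{pf:klow}.

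\begin{theorem}\label{thm:kup}
For every $\epsilon\in(0,1)$ there is $\epsilon_0>0$, depending only on $\epsilon$, with the following property. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Pr_D[yf(x)\le0]\le KL^{-1}\Big(\tau;(2+\epsilon)\mu\ln\frac1{\tau+\mu}\Big),
\qquad \mu=\frac{L}{\theta^2m}+\frac{\ln(1/\delta)}m,
\]
for all $f\in\cC(\cH)$, $\theta\in(0,1]$ and $\tau\ge\Pr_S[yf(x)<\theta]$ such that $\tau+\mu\le\epsilon_0$.
\end{theorem}

The $k$th margin bound is the case $\theta=\gamma_k>0$ and $\tau=(k-1)/m$.

\begin{theorem}\label{thm:klow}
For every $\epsilon\in(0,1)$ there is $\epsilon_0>0$ with the following property. Suppose that $m\ge2$, $\ln m\le\epsilon_0L$, $0<\theta\le\epsilon_0$, $\tau\ge0$ and $\tau+\mu\le\epsilon_0$, where $\mu=L/(\theta^2m)$. Then there are $D$ and $\cH$ with $|\cH|\le e^L$ such that, with probability at least $1-\epsilon$, some $f\in\cC(\cH)$ has $\Pr_S[yf(x)<\theta]\le\tau$ and
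\[
\Pr_D[yf(x)\le0]\ge KL^{-1}\Big(\tau;(2-\epsilon)\mu\ln\frac1{\tau+\mu}\Big).
\]
\end{theorem}

For $\delta\ge e^{-L}$, the two definitions of $\mu$ differ by a factor of at most $1+\theta^2$. Both theorems hold whatever the ratio $\tau/\mu$ is, so they determine the excess over $\tau$ even when it is much smaller than $\tau$. In the range of Theorem~\ref{thm:klow}, the worst possible error is therefore
\[
(2+o(1))\,\mu\ln\frac1\mu\quad\text{if }\tau=0,
\qquad
\tau+(2+o(1))\sqrt{\tau\mu\ln\frac1\tau}\quad\text{if }\mu\ln\frac1\mu=o(\tau).
\]
The first expression is the asymptotically exact form of Breiman's minimum margin bound.

\section{Main Results}\label{sec:main}

We now use all the margins together. Fix a margin list $\gamma$ and $\theta\in[0,1)$. Let $k=k_\theta$ be the number of margins that are at most $\theta$, and let $\bar k_\theta=\min\{k,m-k\}$. The distances from $\theta$ to the margins below and above it are, in increasing order,
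\[
a_i=\theta-\gamma_{k+1-i}\quad(i\in[k]),\qquad b_j=\gamma_{k+j}-\theta\quad(j\in[m-k]).
\]
For integers $n\ge1$ put
\[
U_n=\max_{j\ge n}\frac{\ln(2j/n)}{b_j^2},\qquad
W_n=\max_{i,j\ge n}\frac{\ln((i+j)/n)}{(a_i+b_j)^2},
\]
where an empty maximum is $0$. Both sequences are nonincreasing, and $W_n=0$ for $n>\bar k_\theta$. Define
\begin{equation}\label{eq:R}
R_\theta(\gamma)=\min_{r\in\{1,2,\dots\}}\bigg\{r+LU_r+\Big(L\sum_{n\ge r}W_n\Big)^{1/2}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:up}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\cC(\cH)$ satisfies
\[
\Pr_D[yf(x)\le0]\le\inf_{\theta\in[0,1)}\left[\Pr_S[yf(x)\le\theta]+\frac Cm\Big(R_\theta(\gamma)+\sqrt{\bar k_\theta\ln\tfrac2\delta}+\ln\tfrac2\delta\Big)\right],
\]
where $\gamma$ is the margin list of $f$.
\end{theorem}

The proof is in Section~\ref{pf:up}. It approximates $f$ at finer and finer scales by one run of multiplicative weights. All scales draw on the same entropy budget $L$, which is why the sum in \eqref{eq:R} lies under the square root. The proof uses only the restriction of $\cH$ to $2m$ points. Under the usual measurability assumptions, the theorem thus also holds for classes of VC-dimension $d\in[m]$ with $L=d\ln(2em/d)$. We do not claim optimality in that case.

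Theorem~\ref{thm:up} implies Theorem~\ref{thm:ls}, and hence Theorem~\ref{thm:gz} up to constants. Section~\ref{pf:single} proves the following slightly stronger statement.

\begin{corollary}\label{cor:single}
On the event of Theorem~\ref{thm:up}, all $f\in\cC(\cH)$ and all $\theta\in(0,1]$ with $\mu=L/(\theta^2m)\le1$ satisfy
\[
\Pr_D[yf(x)\le0]\le\tau+C\left(\sqrt{\bar\tau\Big(\mu\ln\frac e{\bar\tau}+\frac{\ln(2/\delta)}m\Big)}+\mu\ln\frac e\mu+\frac{\ln(2/\delta)}m\right),
\]
where $\tau=\Pr_S[yf(x)<\theta]$ and $\bar\tau=\min\{\tau,1-\tau\}$.
\end{corollary}

The next theorem, proved in Section~\ref{pf:low}, shows that the bound is attained list by list.

\begin{theorem}\label{thm:low}
There are universal constants $c,m_0>0$ with the following property. Let $m\ge m_0$ and $L\ge8\ln m$. Let $\gamma\in[-1/16,1/16]^m$ be any sorted list with $k_0\le m/2$. Then there are $D$ and $\cH$ with $|\cH|\le e^L$ such that, with probability at least $1-1/m$, some $f\in\cC(\cH)$ has margin list exactly $\gamma$ and
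\[
\Pr_D[yf(x)\le0]\ge\Pr_S[yf(x)\le0]+c\,R_0(\gamma)/m.
\]
\end{theorem}

Some polynomial lower bound on $|\cH|$ is unavoidable here, since the lists realizable with at most $m$ base classifiers have Lebesgue measure zero.

Call a function $\Psi$ of the margin list a \emph{valid bound} if, for all $D$ and all $\cH$ with $|\cH|\le e^L$, with probability at least $1/2$ every $f\in\cC(\cH)$ has error at most $\Psi(\gamma)$. The following is proved in Section~\ref{pf:opt}.

\begin{corollary}\label{cor:opt}
For $m$, $L$ and $\gamma$ as in Theorem~\ref{thm:low}, every valid bound has $\Psi(\gamma)\ge(k_0+cR_0(\gamma))/m$. The bound of Theorem~\ref{thm:up} with $\delta=e^{-L}$, truncated at $1$, is at most $(k_0+CR_0(\gamma))/m$.
\end{corollary}

In particular, if all the margins are positive, the worst possible error is of order
\[
\frac1m\min_{r\ge1}\Big\{r+L\max_{j\ge r}\frac{\ln(2j/r)}{\gamma_j^2}\Big\}.
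\]
The $r-1$ smallest margins do not enter the expression in braces. This quantifies how little can be gained by raising the minimum margin alone.

To compare with Theorem~\ref{thm:ls}, fix $\alpha>0$, let $\kappa=L/m$ be small, and take the list with $k_0=m/2$ and $a_j=b_j=\frac1{16}(2j/m)^{1/\alpha}$. Then $U_n\asymp W_n\asymp(m/n)^{2/\alpha}$ for $n\le m/2$, with constants depending on $\alpha$. Substituting in \eqref{eq:R} shows that the worst-case gap is of order
\[
\kappa^{\alpha/(\alpha+2)}\ \ (\alpha<2),\qquad
\sqrt{\kappa\ln(1/\kappa)}\ \ (\alpha=2),\qquad
\sqrt\kappa\ \ (\alpha>2).
\]
Theorem~\ref{thm:ls} gives only a gap of order $\inf_\theta(\theta^\alpha+\sqrt\kappa/\theta)\asymp\kappa^{\alpha/(2\alpha+2)}$, which is polynomially larger for every $\alpha$.

\section{Proofs}\label{sec:pf}

We start with four lemmas. The first two collect standard facts.

\begin{lemma}[see Hoeffding, 1963]\label{lem:hoef}
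If $X$ is a sum of independent centered variables with values in intervals of lengths $2c_i$, and $v\ge\sum_ic_i^2$, then $Ee^{sX}\le e^{s^2v/2}$ for all real $s$. Consequently $\Pr[X\ge t]\le e^{-t^2/(2v)}$ for $t\ge0$, and $Ee^{X^2/(4v)}\le\sqrt2$.
\end{lemma}

\begin{lemma}\label{lem:bin}
Let $X$ be binomial with parameters $n,p$, and let $\Phi$ be the standard normal distribution function.
\begin{enumerate}
\item[(a)] (Chernoff bounds.) For $t>0$, $\Pr[X\ge t]\le e^{(e-1)np-t}$, and $\Pr[X<np,\ nKL(X/n\|p)>t]\le e^{-t}$.
\item[(b)] (Kaas and Buhrman, 1980.) $\Pr[X\ge\lfloor np\rfloor]\ge1/2$.
\item[(c)] (Zubkov and Serov, 2013.) For integers $0\le j\le np$, $\Pr[X\le j]\ge\Phi\big(-\sqrt{2nKL(j/n\|p)}\big)$. For integers $np\le j\le n$, the same lower bound holds for $\Pr[X\ge j]$.
\item[(d)] (Joag-Dev and Proschan, 1983.) Distinct coordinates $X_i$ of a multinomial vector satisfy $\Pr[\bigcap_i\{X_i\le t_i\}]\le\prod_i\Pr[X_i\le t_i]$. The same holds for the events $\{X_i\ge t_i\}$.
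\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:J}
For $q\ge0$ and $\xi>0$ let $J(q,\xi)=\int_0^\xi\frac{s\,ds}{q+s}$. This function is decreasing in $q$, increasing in $\xi$ and homogeneous of degree one, and $J(q,\lambda\xi)\ge\lambda^2J(q,\xi)$ for $0<\lambda\le1$. If $q+\xi<1$, then
\[
\frac{\xi^2}{2(q+\xi)}\le J(q,\xi)\le\frac{\xi^2}{q+\xi},\qquad
J(q,\xi)\le KL(q\|q+\xi)\le\frac{J(q,\xi)}{1-q-\xi}.
\]
If $\xi'=(1+o(1))\xi$ and $q'=q+o(q+\xi)$, then $J(q',\xi')=(1+o(1))J(q,\xi)$.
\end{lemma}
\begin{proof}
We have $KL(q\|q+\xi)=\int_0^\xi\frac{s\,ds}{(q+s)(1-q-s)}$ and
\[
J(q,\xi)=\xi^2\int_0^1\frac{s\,ds}{q+\xi s}=\frac{\xi^2}{q+\xi}\,\psi\Big(\frac q{q+\xi}\Big),\qquad
\psi(t)=\int_0^1\frac{s\,ds}{t+(1-t)s}.
\]
The function $\psi$ is continuous on $[0,1]$ with values in $[1/2,1]$. All the claims follow from these formulas.
\end{proof}

The last lemma is a version, with an explicit exponent, of a known property of random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005).

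\begin{lemma}\label{lem:cube}
Let $0<\eta\le1/2$ and $Q>0$. There is a subset of $\{-1,+1\}^n$ of size at most $C_\eta n^2\exp\big(\frac{1+\eta}{1-\eta}\cdot\frac Q2\big)$ whose convex hull contains every $v$ with $\|v\|_\infty\le\eta$ and $\|v\|_2^2\le Q$. Here $C_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
For such a $v$, let $P_v$ be the product distribution on the cube with mean $v$. Fix $w\ne0$, and let $X=\langle w,h-v\rangle$ and $T=\{h:X\ge0\}$. Under $P_v$, coordinate $i$ has kurtosis $(1+3v_i^2)/(1-v_i^2)\le3$, so $EX^4\le3(EX^2)^2$. By H\"older's inequality,
\[
\sqrt{EX^2/3}\le E|X|=2E\max\{X,0\}\le2\sqrt{EX^2\,P_v(T)}.
\]
Thus $P_v(T)\ge1/12$. H\"older's inequality and Taylor's formula now give
\[
12^{-1-\eta}\le P_0(T)^\eta\prod_i\frac{(1+v_i)^{1+\eta}+(1-v_i)^{1+\eta}}2
\le P_0(T)^\eta\exp\Big(\frac{\eta(1+\eta)Q}{2(1-\eta)}\Big).
\]
Hence $P_0(T)\ge\pi:=12^{-1-1/\eta}\exp\big(-\frac{(1+\eta)Q}{2(1-\eta)}\big)$. By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. So, with positive probability, $\lceil(n+1)^2/\pi\rceil$ uniform random points meet every such $T$. No admissible $v$ can then be strictly separated from these points.
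\end{proof}

\subsection{Proof of Theorem~\ref{thm:kup}}\label{pf:kup}

We use Corollary~\ref{cor:single}, whose proof does not depend on this subsection. As in Schapire et al.\ (1998), we sample a vote $g$ from $f$. The sharp term comes from a union bound over $g$. The corollary is applied only to the disagreement between $f$ and $g$, which is so rare that its constant does not matter.

\medskip\noindent\textit{The event.}
For each $N$ there are at most $Ne^{NL}$ sets $G=\{z:u_g(z)\le t\}$ with $g\in\cC_N(\cH)$ and $t\in(0,1)$. For each such $G$, form two base classes on the instance space $\mathcal X\times\{-1,+1\}$, with all labels $+1$. The first consists of the functions $u_h$, $h\in\cH$, changed to $+1$ on $G$. The second consists of the functions $u_h$ changed to $-1$ off $G$.

Let $\delta_N=\delta/(3N^2(N+1)e^{NL})$. By Lemma~\ref{lem:bin}(a) and a union bound, the following holds with probability at least $1-\delta$ for all $N$ and $G$. Both classes satisfy Corollary~\ref{cor:single} with $\delta_N$ in place of $\delta$, and
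\begin{equation}\label{eq:klG}
\Pr_D[G]\le\Pr_S[G]\quad\text{or}\quad KL\big(\Pr_S[G]\,\big\|\,\Pr_D[G]\big)\le\frac1m\ln\frac1{\delta_N}.
\end{equation}

Fix $f,\theta,\tau$, and write
\[
u=u_f,\qquad p=\Pr_D[u\le0],\qquad\nu=\tau+\mu,\qquad\ell=\ln(1/\nu),\qquad B=\mu\ell.
\]
Choose $\eta\in(0,1/4)$, depending only on $\epsilon$, with $2(1-2\eta)^{-2}<(1-\eta)^2(2+\epsilon)$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $\nu\to0$ with $\epsilon$ fixed, uniformly in everything else. Define $\xi>0$ by $KL(\tau\|\tau+\xi)=(2+\epsilon)B$. Lemma~\ref{lem:J} gives $\xi=o(1)$ and, for small $\nu$,
\begin{equation}\label{eq:xi}
J(\tau,\xi)=(2+\epsilon+o(1))B,\qquad\xi\ge\max\{B,\sqrt{\tau B}\}.
\end{equation}
We must show that $p\le\tau+\xi$.

\medskip\noindent\textit{The main term.}
Let $N=\lceil2\ell(1-2\eta)^{-2}\theta^{-2}\rceil$ and $\zeta=\eta^2/4$. Sample $g\in\cC_N(\cH)$ from $f$, and let $G=\{u_g\le\eta\theta\}$. By Lemma~\ref{lem:hoef}, a point with $u\ge\theta$ lies in $G$ with probability at most $\nu^{1+\zeta}$. A point with $u\le\eta\theta/2$ lies outside $G$ with probability at most $\nu^\zeta$. Put
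\[
\tau_1=\Pr_S[u<\eta\theta/2,\ G^c],\qquad\tau_2=\Pr_S[u\ge\theta,\ G].
\]
By Markov's inequality we can fix $g$ so that
\begin{equation}\label{eq:leak}
\tau_1+\tau_2\le6\nu^{1+\zeta},\qquad\Pr_D[u\le0,\ G^c]\le3p\nu^\zeta.
\end{equation}
Note also that $\Pr_S[G]+\tau_1-\tau_2\le\Pr_S[u<\theta]\le\tau$.

Since $N\ge2\ell\to\infty$, the right side of \eqref{eq:klG} is at most $(2+o(1))(1-2\eta)^{-2}B$. Since $\tau_2=o(\tau+\xi)$, Lemma~\ref{lem:J} gives
\[
J\big(\Pr_S[G],(1-\eta)\xi\big)\ge(1-\eta)^2J(\tau+\tau_2,\xi)=(1-\eta)^2(2+\epsilon+o(1))B.
\]
By the choice of $\eta$, it follows for small $\nu$ that
\begin{equation}\label{eq:mainterm}
\Pr_D[G]\le\Pr_S[G]+(1-\eta)\xi\le\tau-\tau_1+\tau_2+(1-\eta)\xi.
\end{equation}

\medskip\noindent\textit{The remainder.}
Suppose first that $\tau\le\mu\ell^3$. Then $\nu^{1+\zeta}=o(\mu)=o(\xi)$. By \eqref{eq:leak} we have $p(1-3\nu^\zeta)\le\Pr_D[G]$, so \eqref{eq:mainterm} gives $p\le\tau+(1-\eta+o(1))\xi$.

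Suppose next that $\tau>\mu\ell^3$. Apply Corollary~\ref{cor:single} to the first class at margin $\eta\theta/2$, where the empirical margin error is $\tau_1$. Apply it to the second class at margin $\theta$, where the empirical margin error is $1-\tau_2$. This gives
\[
\Pr_D[u\le0,\ G^c]\le\tau_1+\rho,\qquad\Pr_D[u>0,\ G]\ge\tau_2-\rho,
\]
with $\rho=O\big(\sqrt{\nu^{1+\zeta}B}+\mu\ln(1/\mu)+B\big)$. In the present case $\nu\le2\tau$ and $B\le\sqrt{\tau B}/\ell$. Moreover,
\[
\mu\ln(1/\mu)=B+\mu\ln(\nu/\mu)\le B+\sqrt{\mu\nu}\le B+\sqrt{2\tau B/\ell}.
\]
So $\rho=o(\xi)$ by \eqref{eq:xi}. With \eqref{eq:mainterm} we get
\[
p=\Pr_D[G]+\Pr_D[u\le0,\ G^c]-\Pr_D[u>0,\ G]\le\tau+(1-\eta+o(1))\xi.
\]
In both cases $p\le\tau+\xi$ once $\nu$ is small enough.\qed

\subsection{Proof of Theorem~\ref{thm:klow}}\label{pf:klow}

Following Gr{\o}nlund et al.\ (2019, 2020), we place the errors on atoms that are underrepresented in the sample. Here $o(\cdot)$ refers to $\epsilon_0\to0$. Let $\nu=\tau+\mu$ and $\ell=\ln(1/\nu)$, and let $p=\tau+\xi$ be the claimed lower bound. Lemma~\ref{lem:J} gives
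\[
J(\tau,\xi)=(2-\epsilon+o(1))\mu\ell,\qquad\xi\ge\mu\ell/2,\qquad p=O(\nu\ell).
\]
Let $K=\lfloor(2-\epsilon/2)L/\theta^2\rfloor=(2-\epsilon/2+o(1))\mu m$. The distribution $D$ has $n=\lfloor K/p\rfloor\le m$ atoms of mass $p/K$, and one more atom with the remaining mass. All labels are $+1$.

Call one of the first $n$ atoms \emph{light} if it is drawn at most $j=\lfloor\tau m/K\rfloor$ times. Put $\tau'=jK/m$, so that $0\le\tau-\tau'\le2\mu=o(\xi)$. By Lemma~\ref{lem:J},
\[
m\,KL\Big(\frac jm\Big\|\frac pK\Big)=(1+o(1))\frac mKJ(\tau',p-\tau')=\Big(\frac{2-\epsilon}{2-\epsilon/2}+o(1)\Big)\ell\le\Big(1-\frac\epsilon4+o(1)\Big)\ell.
\]
Since $\Phi(-\sqrt{2s})=e^{-(1+o(1))s}$ as $s\to\infty$, Lemma~\ref{lem:bin}(c) shows that an atom is light with probability at least $\nu^{1-\epsilon/5}$. The expected number of light atoms, divided by $K$, is thus at least $\nu^{1-\epsilon/5}/(2p)$, which tends to infinity. By Lemma~\ref{lem:bin}(d), the variance of this number is at most its mean. So there are $K$ light atoms with probability $1-o(1)$.

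Let $v$ equal $-\theta/(1-\theta)$ on $K$ light atoms and $0$ elsewhere, and let $f=\theta+(1-\theta)v$. Then $f=0$ on these atoms and $f=\theta$ elsewhere. Its error is $p$, and at most $jK\le\tau m$ training margins are below $\theta$.

Finally, let $\cH$ consist of the constant $+1$ and the set of Lemma~\ref{lem:cube} with $\eta=\epsilon/20$ and $Q=(2-\epsilon/2)L/(1-\theta)^2$. This class does not depend on the sample. For small $\epsilon_0$ we have $f\in\cC(\cH)$ and $|\cH|\le1+C_\eta(m+1)^2e^{(1-\epsilon/8)L}\le e^L$.\qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{pf:up}

Let $S'$ be an independent copy of $S$. Generate the two samples by drawing $m$ pairs of examples, and then using independent fair signs to send one member of each pair to $S$ and the other to $S'$. Condition on the pairs. Let $P$ be the set of these $2m$ examples, with repetitions regarded as distinct elements. For $\phi:P\to\mathbb R$ put
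\[
\Delta(\phi)=\sum_{z\in S'}\phi(z)-\sum_{z\in S}\phi(z),\qquad\|\phi\|^2=\sum_{z\in P}\phi(z)^2.
\]
Let $\omega=\ln(8/\delta)$. For an integer $w\ge1$, let $\mathcal G_w=\{j/w:j\in\mathbb Z,\ |j|\le w\}$.

The first lemma transfers a smoothed count of margins from $S$ to $P$.

\begin{lemma}\label{lem:transfer}
With probability at least $1-\delta/4$ over the signs, all $f\in\cC(\cH)$, all integers $w\ge1$ and all nonempty closed intervals $I\subseteq[-1,1]$ satisfy
\[
\sum_{z\in P}e^{-4w\dist(u_f(z),I)^2}\le C\Big(\sum_{z\in S}e^{-w\dist(u_f(z),I)^2}+wL+\omega\Big).
\]
\end{lemma}
\begin{proof}
If $\phi:P\to[0,1]$ takes the values $s_i,s_i'$ on the $i$th pair, then
\[
E\exp\Big(\frac12\sum_{S'}\phi-\frac32\sum_S\phi\Big)=\prod_ie^{-(s_i+s_i')/2}\cosh(s_i-s_i')\le1.
\]
Consider the functions $\phi=\exp(-2w\dist(u_g,I')^2)$, where $g\in\cC_{16w}(\cH)$ and $I'$ has endpoints in $\mathcal G_w$. For each $w$ there are at most $(2w+1)^2e^{16wL}$ of them. Allow failure probability $2^{-w}\delta/4$ for each $w$. By Markov's inequality and a union bound, all these functions then satisfy
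\begin{equation}\label{eq:transfer}
\sum_P\phi\le4\sum_S\phi+C(wL+\omega).
\end{equation}

Given $f,w,I$, let $I'$ be the smallest grid interval containing $I$, and sample $g$ from $f$. At a point $z$, put $s=\dist(u_f(z),I)$ and $\xi=|u_g(z)-u_f(z)|+1/w$. Then $|\dist(u_g(z),I')-s|\le\xi$, so
\[
e^{-4ws^2}e^{-4w\xi^2}\le\phi(z)\le e^{-ws^2}e^{2w\xi^2}.
\]
Lemma~\ref{lem:hoef} with $v=1/(16w)$ gives $E_ge^{2w\xi^2}\le\sqrt2e^4$. Jensen's inequality then gives $E_ge^{-4w\xi^2}\ge e^{-8}/2$. Averaging \eqref{eq:transfer} over $g$ proves the lemma.
\end{proof}

The second lemma is the central step. It uses the relative entropy analysis of multiplicative weights (Freund and Schapire, 1999), the construction of covers from such updates (Zhang, 2002; Dadush et al., 2021), and chaining with randomized approximations (Audibert and Bousquet, 2007; Alon et al., 2021). We add two ingredients. The update points are encoded relative to the current vote, and all stages of the chain are charged to one potential.

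\begin{lemma}\label{lem:chain}
With probability at least $1-\delta/4$ over the signs, the following holds for all $f\in\cC(\cH)$, all $n>0$, all integers $T\ge0$ and $w_0,\dots,w_T\ge1$, and all $t_l\in\mathcal G_{w_l}$. Put $n_l=2^ln$ and $A_l=\{z\in P:u_f(z)\le t_l\}$, and let $A_{T+1}$ be $\emptyset$ or $P$. If
\begin{equation}\label{eq:hyp}
\sum_{z\in P}e^{-w_l(u_f(z)-t_l)^2}\le n_l\quad\text{and}\quad|A_l\triangle A_{l+1}|\le n_l\qquad(0\le l\le T),
\end{equation}
then
\[
\Delta(1_{A_0})\le C\bigg(n+\Big(L\sum_{l=0}^Tn_lw_l\Big)^{1/2}+\sqrt{n_T\omega}\bigg).
\]
\end{lemma}
\begin{proof}
\textit{The prior.} We define a random process that depends only on $P$. It maintains a distribution $\rho$ on $\cH$, initially uniform, with margin function $v=\sum_h\rho(h)u_h$. It first records $\emptyset$ or $P$, each with probability $1/2$. It then runs stages, and stops after each stage with probability $1/2$. A stage proceeds as follows.
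\begin{enumerate}
\item Choose $w\ge1$ and $t\in\mathcal G_w$ with probability $1/(w(w+1)(2w+1))$.
\item Choose $j\in\mathbb Z$ with probability $2^{-|j|}/3$. If $j=0$, record the set $\{z\in P:v(z)\le t\}$ and end the stage.
\item Otherwise choose $z\in P$ with probability $e^{-4w(v(z)-t)^2}/Z$, where $Z$ normalizes. Multiply $\rho(h)$ by $e^{\eta u_h(z)}$ with $\eta=j/(2\sqrt w)$, renormalize, and return to step 2.
\end{enumerate}
Let $\Pi$ be the distribution of the transcript of choices, which is almost surely finite. For a transcript, let $\phi$ be the indicator of the last recorded set minus the indicator of the one before it.

By Lemma~\ref{lem:hoef}, the mean of $\exp(\Delta(\phi)^2/(8\|\phi\|^2))$ over the signs is at most $\sqrt2$, where $0/0=0$. So with probability at least $1-\delta/4$, its mean under $\Pi$ is at most $e^\omega$. On this event, the inequality $E_QX\le KL(Q\|\Pi)+\ln E_\Pi e^X$ and Cauchy--Schwarz give
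\begin{equation}\label{eq:pb}
E_Q\Delta(\phi)\le\sqrt{8\,E_Q\|\phi\|^2\,\big(KL(Q\|\Pi)+\omega\big)}
\end{equation}
for every distribution $Q$ on transcripts.

\medskip\noindent\textit{The process guided by $f$.} Write $u=u_f$. Record $B_{T+1}=A_{T+1}$, and run stages $l=T,T-1,\dots,0$ with $(w,t)=(w_l,t_l)$. During stage $l$, let
\[
F=\big\{z\in P:|u(z)-t|\ge w^{-1/2},\ |v(z)-u(z)|\ge|u(z)-t|/2\big\}.
\]
If $|F|\le n_l$, choose $j=0$ and call the recorded set $B_l$. Otherwise choose $z$ uniformly from $F$ and put $\xi=|u(z)-v(z)|$. Let $j$ have the sign of $u(z)-v(z)$, with $|j|=\lfloor2\sqrt w\,\xi\rfloor$, and update $\rho$.

Since $2\sqrt w\,\xi\ge1$, we have $\xi/2\le|\eta|\le\xi$. By Lemma~\ref{lem:hoef}, the update lowers the potential $KL(\cQ(f)\|\rho)$ by
\[
\eta u(z)-\ln E_{h\sim\rho}e^{\eta u_h(z)}\ge|\eta|\xi-\eta^2/2\ge3\xi^2/8.
\]
The potential is nonnegative and initially at most $L$. Hence every stage has bounded length. If $L_l$ is the expected decrease of the potential in stage $l$, then
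\begin{equation}\label{eq:budget}
\sum_lL_l\le L.
\end{equation}

By \eqref{eq:hyp}, at most $3n_l$ points have $|u-t|<w^{-1/2}$. At every other point outside $F$, the numbers $v-t$ and $u-t$ have the same sign, and $|v-t|\ge|u-t|/2$. This has two consequences. First, $|B_l\triangle A_l|\le4n_l$, and therefore $|B_l\triangle B_{l+1}|\le13n_l$. Second, at every update $Z\le|F|+3n_l+n_l\le5|F|$.

At the chosen point, $|v(z)-t|\le3\xi$ and $1\le|j|\le4w\xi^2$. The log-ratio of the probabilities of $(j,z)$ under the guided process and the prior is therefore at most
\[
\ln5+36w\xi^2+\ln3+|j|\ln2\le50w\xi^2.
\]
This is at most $134w$ times the decrease of the potential. The other choices in a stage, together with the initial coin, have prior probability at least $1/(72w^3)\ge e^{-7\sqrt w}$. Let $Q_l$ be the law of the guided transcript stopped after stage $l$. We have shown that
\[
KL(Q_l\|\Pi)\le\sum_{i\ge l}K_i,\qquad K_i=134w_iL_i+7\sqrt{w_i}.
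\]

\medskip\noindent\textit{Summation.} Since $\Delta(1_{B_{T+1}})=0$, applying \eqref{eq:pb} to each $Q_l$ gives
\[
\Delta(1_{A_0})\le4n+C\sum_{l=0}^T\sqrt{n_l}\Big(\sqrt\omega+\sum_{i\ge l}\sqrt{K_i}\Big)
\le4n+C\sqrt{n_T\omega}+C\sum_{i=0}^T\sqrt{n_iK_i}.
\]
Let $\Sigma=\sum_in_iw_i$, so that $\Sigma\ge n_T$. By \eqref{eq:budget} and Cauchy--Schwarz, $\sum_i\sqrt{n_iw_iL_i}\le\sqrt{L\Sigma}$. Also $\sum_in_i^{1/2}w_i^{1/4}\le\Sigma^{1/4}\sum_in_i^{1/4}\le C\sqrt\Sigma$. As $L\ge\ln2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Assume the events of both lemmas. Fix $f$ and $\theta$, and write $u=u_f$, $k=k_\theta$, $\bar k=\bar k_\theta$ and $R=R_\theta(\gamma)$. Put $r=\lceil2R+\omega\rceil$. We claim that
\begin{equation}\label{eq:ghost}
|\{z\in S':u(z)\le\theta\}|\le k+C\big(r+\sqrt{\bar k\omega}\big).
\end{equation}
This is trivial if $r>m-k$, so assume $r\le m-k$.

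Put $n_l=2^lr$. A minimizer $r_0$ in \eqref{eq:R} satisfies $r_0\le R\le r/2$. Each interval $(n_l/2,n_l]$ contains at least $n_l/2$ integers, so monotonicity gives
\begin{equation}\label{eq:scales}
LU_r\le r,\qquad L\sum_{l\ge0}n_lW_{n_l}\le2L\sum_{n\ge r_0}W_n\le2R^2\le r^2.
\end{equation}
Let $T$ be the least $l\ge0$ with $n_{l+1}>\bar k$. Define
\begin{align*}
I_0&=[\theta,\theta+b_r],&w_0&=\lceil32\max\{U_r,W_r\}\rceil,\\
I_l&=[\theta-a_{n_l},\theta+b_{n_l}],&w_l&=\lceil32W_{n_l}\rceil\qquad(1\le l\le T).
\end{align*}
The intervals are nested and the $w_l$ are nonincreasing. The number rounded up to give $w_l$ is at least $32\ln2/|I_l|^2$, and $|I_l|\le2$. So the middle half of $I_l$ contains a point $t_l\in\mathcal G_{w_l}$, and rounding costs at most a factor of $2$. By \eqref{eq:scales},
\begin{equation}\label{eq:w}
Lw_l\le Cr,\qquad L\sum_{l=0}^Tn_lw_l\le Cr^2.
\end{equation}

Let $l\ge1$ and $j>n_l$. The margin $\theta+b_j$ is at distance at least $(a_{n_l}+b_j)/4$ from $t_l$, and the margin $\theta-a_j$ is at distance at least $(a_j+b_{n_l})/4$. For $l=0$ the corresponding distances are at least $b_j/4$ and $(a_j+b_r)/4$. In every case, the definitions of $U$ and $W$ give $e^{-w_l(u-t_l)^2}\le(n_l/j)^2$ for that margin. At most $2n_l$ margins remain, so
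\begin{equation}\label{eq:soft}
\sum_{z\in S}e^{-w_l(u(z)-t_l)^2}\le4n_l.
\end{equation}

For $l<T$, let $I_l'$ be the closed interval between $t_l$ and $t_{l+1}$. It lies in the interior of $I_{l+1}$, so it contains at most $4n_l$ training margins. If $k\le m-k$, let $I_T'=[-1,t_T]$ and $A_{T+1}=\emptyset$. Otherwise let $I_T'=[t_T,1]$ and $A_{T+1}=P$. Then $I_T'$ contains at most $\bar k+n_T\le3n_T$ training margins. Using \eqref{eq:soft} and the monotonicity of $w_l$ for the margins outside $I_l'$, we get
\[
\sum_{z\in S}e^{-w_l\dist(u(z),I_l')^2}\le16n_l\qquad(0\le l\le T).
\]

Apply Lemma~\ref{lem:transfer} to $\{t_l\}$ and to $I_l'$, and recall that $Lw_l+\omega\le Cr$. It shows that \eqref{eq:hyp} holds with $4w_l$ in place of $w_l$ and with $n=Cr$. Lemma~\ref{lem:chain}, together with \eqref{eq:w} and $n_T\le r+\bar k$, gives $\Delta(1_{A_0})\le C(r+\sqrt{\bar k\omega})$. Since $\theta<t_0<\theta+b_r$, the set $A_0$ contains every point with $u\le\theta$, and $|A_0\cap S|\le k+r$. This proves \eqref{eq:ghost}.

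Thus \eqref{eq:ghost} holds for all $f$ and $\theta$ with probability at least $1-\delta/2$. Its right side depends only on $S$, $f$ and $\theta$. Suppose $S$ is such that $m\Pr_D[u_f\le\theta]$ exceeds this right side by more than $1$, for some $f$ and $\theta$. By Lemma~\ref{lem:bin}(b), \eqref{eq:ghost} then fails with conditional probability at least $1/2$. So such samples have probability at most $\delta$. The theorem follows because $\Pr_D[u_f\le0]\le\Pr_D[u_f\le\theta]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:single}}\label{pf:single}

Let $C_1\ge1$ be the constant of Theorem~\ref{thm:up}. Put $K=m\tau$, $\bar K=m\bar\tau$, $M=L/\theta^2$ and $\omega=\ln(2/\delta)$. For a large constant $A\ge2C_1$, let
\[
\rho=A\Big(\sqrt{\bar K\big(M\ln(em/\bar K)+\omega\big)}+M\ln(em/M)+\omega\Big).
\]
For $t\in[0,\theta)$ define
\[
\phi(t)=K-k_t+\rho\ge\rho,\qquad s(t)=\frac\theta{8C_1}\sqrt{\rho/\phi(t)}.
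\]
Start at $t=0$. As long as $(t,t+s(t)]$ contains at least $\phi(t)/(2C_1)$ margins, replace $t$ by $t+s(t)$. Each move multiplies $\phi$ by at most $1-1/(2C_1)$, so each step length is at most $1-1/(4C_1)$ times the next. By induction, $t+s(t)\le4C_1s(t)\le\theta/2$ throughout. The process stops because $\phi\ge\rho$.

At the final $t$, write $\phi=\phi(t)$ and $s=s(t)$, and let $r=\lceil\phi/(2C_1)\rceil\ge M$. For the threshold $t$ we have $b_j>s$ for all $j\ge r$, and $\bar k_t\le\bar K+\phi$. Since $L/s^2=64C_1^2M\phi/\rho$,
\begin{align*}
LU_r&\le\frac L{s^2}\ln\frac{2m}M\le\frac{64C_1^2\phi}A,\\
L\sum_{n\ge r}W_n&\le\frac L{s^2}\Big(\bar K\ln\frac{em}{\bar K}+\phi\ln\frac mM\Big)\le\frac{128C_1^2\phi^2}A.
\end{align*}
Also $\sqrt{\bar k_t\omega}+\omega+1\le5\phi/\sqrt A$. For $A$ large enough, $C_1(R_t(\gamma)+\sqrt{\bar k_t\omega}+\omega)\le\phi$. Theorem~\ref{thm:up} at the threshold $t$ then gives $m\Pr_D[yf(x)\le0]\le k_t+\phi=K+\rho$.\qed

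\subsection{Proof of Theorem~\ref{thm:low}}\label{pf:low}

At every scale, we move undersampled blocks into the error region or oversampled blocks out of it. We then fit the exact margins by a function of bounded variation. Throughout, $\theta=0$, $k=k_0$, $R=R_0(\gamma)$, and $m$ is sufficiently large.

\medskip\noindent\textit{Step 1: the scales.}
Taking $r=m+1$ in \eqref{eq:R} shows $R\le m+1$. If $R\le m/2$, a minimizer $r_0$ satisfies $r_0\le R\le m-k$, and taking $j=m-k$ in $U_{r_0}$ gives
\begin{equation}\label{eq:Rbig}
R\ge256L\ln(m/R).
\end{equation}
Put $r=\lfloor R/2\rfloor$. Using \eqref{eq:Rbig} if $R\le m/2$, and $r\ge m/5$ otherwise, we get
\begin{equation}\label{eq:rbig}
r\ge R/3,\qquad r\ge170\ln m\cdot\ln(2m/r)\ge170\ln m.
\end{equation}
By \eqref{eq:R}, $LU_r+(L\sum_{n\ge r}W_n)^{1/2}\ge R-r\ge r$. We define \emph{levels} $l$, with $n_l=2^lr$, according to two cases.
\begin{enumerate}
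\item[(I)] Suppose $LU_r\ge r/2$. There is a single level $l=0$, which we call positive. Let $w_0=U_r$, let $d_0$ attain this maximum, and let $s_0=b_{d_0}$.
\item[(II)] Otherwise there is a level for each $l\ge0$ with $n_l\le k$. Let $w_l=W_{n_l}$, let $(i_l,j_l)$ attain this maximum, and put $d_l=\max\{i_l,j_l\}$ and $s_l=a_{i_l}+b_{j_l}$. The level is positive if $j_l\ge i_l$, and negative otherwise. Here $L\sum_ln_lw_l\ge L\sum_{n\ge r}W_n\ge r^2/4$.
\end{enumerate}
There are at most $\log_2m$ levels, and $s_l\le1/8$. With $c_0=10^{-4}$, define the integers
\[
\alpha_l=\Big\lceil\frac18\ln\frac{2d_l}{n_l}\Big\rceil,\quad
\beta_l=\Big\lceil\frac r{200Lw_l}\Big\rceil,\quad
\xi_l=\alpha_l\beta_l,\quad
\lambda_l=\alpha_l\beta_l^2,\quad
q_l=\lceil e^{4\alpha_l}\rceil,\quad
\bar K_l=\Big\lfloor\frac{c_0n_l}{\lambda_l}\Big\rfloor.
\]
Then $s_l^2w_l/8\le\alpha_l\le2s_l^2w_l$ and $q_l\le80\sqrt{d_l/n_l}$. In case (I), $\beta_0=1$.

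We claim that there are integers $0\le K_l\le\bar K_l$ with
\begin{equation}\label{eq:K}
\sum_lK_ls_l^2\le L/16,\qquad\Gamma:=\sum_lK_l\xi_l\ge cr.
\end{equation}
If $\sum_l\bar K_ls_l^2\ge L/32$, choose the $K_l$ so that $\sum_lK_ls_l^2\in[L/32,L/16]$. The claim then follows from $\xi_l\ge rs_l^2/(1600L)$.

Otherwise take $K_l=\bar K_l$. If $\beta_0\ge2$, we are in case (II), and $\beta_l\le r/(100Lw_l)$ for all $l$ because $w_l\le w_0$. This would give
\[
\sum_l\bar K_ls_l^2\ge\frac{L^2}{2r^2}\sum_ln_lw_l-\frac{\log_2m}{64}\ge\frac L8-\frac{\log_2m}{64}\ge\frac L{32},
\]
a contradiction. So $\beta_0=1$, and $\Gamma\ge c_0r-\alpha_0\ge c_0r/2$ by \eqref{eq:rbig}. This proves \eqref{eq:K}.

\medskip\noindent\textit{Step 2: good samples.}
Let $D$ be uniform on $[m^4]$, with all labels $+1$. Give level $l$ an interval made of $K_l$ \emph{cells}. Each cell consists of $q_l$ \emph{blocks}, and each block is an interval of mass $\lambda_l/m$. From left to right, place the negative levels in order of decreasing $d_l$, and then the positive levels in order of increasing $d_l$. The rest of the domain is the \emph{reserve}.

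The expected number of sample points in level $l$ is $K_lq_l\lambda_l\le0.008\sqrt{n_ld_l}$. For every $d$,
\begin{equation}\label{eq:geom}
\sum_{l:\,n_l\le d}\sqrt{n_ld}\le4d.
\end{equation}
Hence the integer $\Lambda=\sum_lK_lq_l\lambda_l$ is at most $m/2$, and the levels fit in the domain.

A block in a positive level is \emph{eligible} if it has at most $\lambda_l-\xi_l$ sample points. A block in a negative level is eligible if it has between $\lambda_l+\xi_l$ and $9\lambda_l$ sample points. In each cell, \emph{flip} the leftmost eligible block, if there is one. A block has the sign of its level, reversed if it is flipped. Let $G$ be the union of the negative blocks, and put
\[
Y=m\Pr_D[G]-m\Pr_S[G].
\]

Let $\mathcal E$ be the event that exactly $\Lambda$ sample points lie outside the reserve. Since $\Lambda$ is the mode of this count, $\Pr[\mathcal E]\ge1/(m+1)$. Given $\mathcal E$, the block counts are multinomial with $\Lambda$ trials and means $\lambda_l\le\Lambda/2$. The inequality $KL(q\|p)\le(p-q)^2/(p(1-p))$ gives
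\[
\Lambda\,KL\Big(\frac{\lambda_l\pm\xi_l}\Lambda\Big\|\frac{\lambda_l}\Lambda\Big)\le\frac{2\xi_l^2}{\lambda_l}=2\alpha_l.
\]
By Lemma~\ref{lem:bin}(c), a count deviates by at least $\xi_l$ in a given direction with probability at least $\Phi(-2\sqrt{\alpha_l})\ge e^{-4\alpha_l}\ge1/q_l$. Here we used $\Phi(-t)\ge e^{-t^2}$ for $t\ge2$. By Lemma~\ref{lem:bin}(a) and (d), a cell has an eligible block with probability at least $1-e^{-1}-q_le^{-7\lambda_l}\ge1/2$.

Without flips, $Y$ would have conditional mean zero, and each flip raises it by at least $\xi_l$. So $E[Y\mid\mathcal E]\ge\Gamma/2$. As $Y\le m$, \eqref{eq:rbig} and \eqref{eq:K} give
\[
\Pr[Y\ge\Gamma/4\mid\mathcal E]\ge\Gamma/(4m)\ge2/m.
\]

Call a sample \emph{good} if its points are distinct, $\mathcal E$ holds, $Y\ge\Gamma/4$, and each level $l$ has at most $\sqrt{n_ld_l}/16$ sample points. A point is repeated with probability at most $1/(2m^2)$. By Lemma~\ref{lem:bin}(a) and \eqref{eq:rbig}, a given level has too many points with probability at most $e^{-0.048r}\le m^{-8}$. So a sample is good with probability at least $1/m^2$.

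\medskip\noindent\textit{Step 3: assigning the margins.}
Fix a good sample. Give a block of level $l$ the \emph{deadline} $d_l$ if it is not flipped, and $n_l$ if it is. By \eqref{eq:geom}, the blocks with deadline at most $d$ hold at most $d/4+18c_0d\le d$ sample points.

Go through the positive blocks in order of deadline, and give their sample points the margins $b_1,b_2,\dots$ in turn. Do the same for the negative blocks with $-a_1,-a_2,\dots$. Break ties so that points in unflipped blocks are served outward from the place where the negative and positive levels meet. Within a flipped block, rearrange the assigned margins to increase from left to right.

Every point receives an index no larger than its deadline. The supply of margins therefore suffices: in case (II) because $n_l\le i_l\le k$ and $n_l\le j_l\le m-k$, and in case (I) because $d_0\le m-k$ and the flipped blocks are empty.

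Define $g$ as follows. On the positive levels, $g(x)$ is the margin of the nearest sample point at or to the left of $x$ that lies in an unflipped positive block. On the negative levels, use the nearest sample point at or to the right of $x$ that lies in an unflipped negative block. If there is no such point, or $x$ is in the reserve, set $g(x)=0$. The function $g$ is nondecreasing on the union of the levels and constant on each flipped block.

Let $f=g$ on unflipped blocks. On a nonempty flipped block, let $f$ be a nondecreasing function that interpolates the assigned margins and takes no other values. On an empty flipped block, let $f=0$. Then $f\le0$ on $G$.

The reserve holds $m-\Lambda$ sample points, which is the number of unused margins. Of these margins, $k'=k-m\Pr_S[G]$ are nonpositive. View the reserve as a cycle, and cut it into $m-\Lambda$ arcs, each starting at a sample point. The average mass of an arc is $1/m$, so some $k'$ consecutive arcs have total mass at least $k'/m$. Starting with these arcs, assign the unused margins in increasing order around the cycle, and let $f$ be constant on each arc. Now $f$ has margin list exactly $\gamma$, and
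\[
m\Pr_D[f\le0]\ge m\Pr_D[G]+k'=k+Y\ge k+cR.
\]

\medskip\noindent\textit{Step 4: the base class.}
On a flipped block $B$ let $v=\min_Bf-g$, and let $v=0$ elsewhere. The deadlines give $|v|\le s_l$ on level $l$. Regard $v$ as a vector with one coordinate for each block and one for the reserve, so with at most $m$ coordinates. By \eqref{eq:K}, $\|2v\|_\infty\le1/4$ and $\|2v\|_2^2\le L/4$. Lemma~\ref{lem:cube} with $\eta=1/4$ gives a class $\cH_0$, independent of the sample, with $|\cH_0|\le Cm^2e^{L/4}$ and $2v\in\cC(\cH_0)$.

Extend all functions by zero at $0$ and $m^4+1$. The function $f-v$ is the sum of three parts.
\begin{itemize}
\item The function $g$ has total variation at most $4/16$.
\item The restriction of $f$ to the reserve has total variation at most $6/16$.
\item The functions $f-\min_Bf$ on the flipped blocks $B$ have total variation at most $2(\gamma_m-\gamma_1)\le4/16$ in all, because these blocks receive disjoint runs of consecutive margins.
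\end{itemize}
So $\phi=2(f-v)$ has total variation at most $2$. With the stumps $h_t(x)=\operatorname{sign}(x-t-1/2)$,
\[
\phi=\frac12\sum_{t=0}^{m^4}\big(\phi(t+1)-\phi(t)\big)h_t.
\]
Thus $\phi$ is in the convex hull of the functions $\pm h_t$. Let $\cH_1$ consist of these functions and $\cH_0$. Then $f=\frac12\phi+\frac12(2v)\in\cC(\cH_1)$.

It remains to raise the success probability. At least a fraction $1/m^2$ of the $m$-element subsets of $[m^4]$ are good. For $m^3$ independent random permutations of $[m^4]$, a fixed subset has no good image with probability at most $e^{-m}$. Fix permutations for which this happens for at most a fraction $e^{-m}$ of the subsets. Let $\cH$ consist of the functions of $\cH_1$ composed with these permutations. Since $D$ is uniform, the required $f$ exists with probability at least $1-e^{-m}-1/(2m^2)\ge1-1/m$. Finally, $e^L\ge m^8$ gives
\[
|\cH|\le m^3\big(2m^4+2+Cm^2e^{L/4}\big)\le e^L.
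\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}\label{pf:opt}

The event of Theorem~\ref{thm:low} intersects the event on which a valid bound holds, which proves the first claim.

The second claim is trivial if $R=R_0(\gamma)>m/2$. Otherwise take $\theta=0$ in Theorem~\ref{thm:up}. By \eqref{eq:Rbig} we have $L\le R$, so it suffices to show $\sqrt{k_0L}\le CR$. This is clear if $k_0\le2R$. If $k_0>2R$, the minimizer in \eqref{eq:R} is less than $k_0/2$. Since $W_n\ge\ln2$ for all $n\le k_0$, we get $R^2\ge Lk_0(\ln2)/2$.\qed

\section{Conclusion}\label{sec:con}

We have determined what training margins can guarantee about a vote over a large finite base class. For a single margin and small error, the optimal bound has leading constant $2$. For the whole margin list, the optimal gap is of order $R_0(\gamma)/m$, so in the range of Theorem~\ref{thm:low} no other statistic of the margins can gain more than a constant factor.

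The lower bounds apply to guarantees that hold for all voting classifiers, and a particular algorithm may do better. Theorem~\ref{thm:kup} is asymptotic, and the constants in Theorems~\ref{thm:up} and~\ref{thm:low} have not been optimized. We leave open the exact order for each margin list over classes of finite VC-dimension, and the exact constant when the error does not tend to zero.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E., 2021. Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

Audibert, J.-Y., Bousquet, O., 2007. Combining PAC-Bayesian and generic chaining bounds. J. Mach. Learn. Res. 8.

Breiman, L., 1999. Prediction games and arcing algorithms. Neural Comput. 11.

Dadush, D., Jiang, H., Reis, V., 2021. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. arXiv:2111.03171.

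Freund, Y., Schapire, R. E., 1997. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. System Sci. 55.

Freund, Y., Schapire, R. E., 1999. Adaptive game playing using multiplicative weights. Games Econom. Behav. 29.

Gao, W., Zhou, Z.-H., 2013. On the doubt about margin explanation of boosting. Artificial Intelligence 203. arXiv:1009.3613.

Garg, A., Roth, D., 2003. Margin distribution and learning algorithms. ICML.

Giannopoulos, A., Hartzoulaki, M., 2002. Random spaces generated by vertices of the cube. Discrete Comput. Geom. 28.

Gr{\o}nlund, A., Kamma, L., Larsen, K. G., Mathiasen, A., Nelson, J., 2019. Margin-based generalization lower bounds for boosted classifiers. arXiv:1909.12518.

Gr{\o}nlund, A., Kamma, L., Larsen, K. G., 2020. Margins are insufficient for explaining gradient boosting. arXiv:2011.04998.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58.

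H{\o}gsgaard, M. M., 2026. Tight generalization bound for AdaBoost. arXiv:2607.26838.

H{\o}gsgaard, M. M., Larsen, K. G., 2025. Improved margin generalization bounds for voting classifiers. arXiv:2502.16462.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. Ann. Statist. 11.

Kaas, R., Buhrman, J. M., 1980. Mean, median and mode in binomial distributions. Statist. Neerlandica 34.

Koltchinskii, V., Panchenko, D., 2002. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist. 30.

Langford, J., Seeger, M., Megiddo, N., 2001. An improved predictive accuracy bound for averaging classifiers. ICML.

Larsen, K. G., Schalburg, N., 2025. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., 2005. Smallest singular value of random matrices and geometry of random polytopes. Adv. Math. 195.

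Reyzin, L., Schapire, R. E., 2006. How boosting the margin can also boost classifier complexity. ICML.

Schapire, R. E., Freund, Y., Bartlett, P., Lee, W. S., 1998. Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist. 26.

Wang, L., Sugiyama, M., Jing, Z., Yang, C., Zhou, Z.-H., Feng, J., 2011. A refined margin analysis for boosting algorithms via equilibrium margin. J. Mach. Learn. Res. 12.

Zhang, T., 2002. Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2.

Zubkov, A. M., Serov, A. A., 2013. A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. 57.

\endgroup
\end{document}
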